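# Dynamic Full Nesterov–Todd Step Methods and the Straight-Line Complexity of Second-Order Cone and Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze, in exact arithmetic, a primal-dual interior-point method for optimization over a symmetric cone of dimension $n$ and rank $r$. An iteration consists of three full Nesterov–Todd steps, and the barrier update is given by an explicit formula. The method starts either near the central path or at $\zeta e$, where $x^*+s^*\preceq\zeta e$ for some optimal pair with zero duality gap.

We prove that on every instance it competes with every method that follows the same path by line segments. If a polygon with $T$ segments in the wide neighborhood with parameter $\gamma$ reduces the barrier parameter by the factor $\exp(W)$, then our method does so in
$$O\big(nT\,[\log(2r/\gamma)+\log(2+W)]\big)$$
iterations. To our knowledge, such comparisons were available only for linear optimization. Second-order cone examples show that the terms $n\log(1/\gamma)$ and $n\log W$ are both attained. In the infeasible case one may take $T=1$ whenever $x^*+s^*\succeq\gamma\zeta e$. This gives a global bound that is doubly logarithmic in the accuracy and needs no nondegeneracy assumption.

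## 1 Introduction

Let $\mathcal K$ be the cone of squares in a Euclidean Jordan algebra of dimension $n$ and rank $r$. We consider the problems
$$(P)\ \ \min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad (D)\ \ \max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\}.$$
Special cases are linear optimization (LO), where $r=n$, second-order cone optimization (SOCO) with $N$ cones, where $r=2N$, and semidefinite optimization (SDO), where $n=r(r+1)/2$.

Zangiabadi, Gu and Roos [20] gave a feasible and an infeasible interior-point method (IPM) for SOCO that use only full Nesterov–Todd (NT) steps [15]. These were extended to symmetric cones in [7]. Both reduce the barrier parameter by a fixed factor, so they are as slow on easy instances as on hard ones. The concluding section of [20] notes that large-update methods are much more efficient in practice, and asks whether dynamic updates can make full-step methods efficient.

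Worst-case bounds cannot settle this question, since they already favor small updates. One has to compare methods on each instance. A natural benchmark is the *straight-line complexity*, the least number of line segments needed to traverse a wide neighborhood of the central path. It bounds the iteration count of every method that moves along such segments, whatever its directions and step lengths. It underlies the lower bounds in [1, 3].

For LO, Allamigeon, Dadush, Loho, Natura and Végh [2] attained this benchmark up to a factor $O(n^{1.5}\log n)$, with no dependence on the accuracy. They use a refinement of the layered least squares step of Vavasis and Ye [19]. See [4, 5] for later developments, also for LO.

Adaptive updates for ordinary Newton steps are classical [10, 16]. Their performance is related to a curvature integral [18, 21]. For LO, Monteiro and Tsuchiya bounded this integral by a condition number of $A$ [13], and gave an iteration bound with a doubly logarithmic term [12]. For symmetric cones the integral was studied in [8]. Superlinear convergence is known for SDO under strict complementarity [9] or a regularity condition on the predictor [11]. These convergence results are local.

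Our aim is to carry the comparison of [2] over to all symmetric cones, for feasible and infeasible starts, using nothing but full NT-steps. Theorem 5.1 shows that the overhead per segment is $n$ times a logarithmic factor, in which the accuracy enters through a double logarithm. With a feasible start, the competitor may also be a primal method based on any self-concordant barrier. For LO the power $n^{1.5}$ of [2] becomes $n$, at the price of the doubly logarithmic term. Along the way we show that the curvature integral is bounded in terms of the straight-line complexity, with no further dependence on the accuracy.

The analysis in [2] splits the coordinates into large and small ones and counts crossings of singular values. We follow this plan, but on a curved cone there is a third, mixed, Peirce space, and the algorithm does not know the relevant Jordan frame. We handle the three spaces together through a Gram determinant. An energy estimate then accounts for the short steps.

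Section 2 introduces the path and its curvature, and Section 3 the algorithm. Section 4 studies the curvature on a nearly straight part of the path. Section 5 contains the iteration bound, its consequences and the examples.

We write $\mathcal K_+$ for the interior of $\mathcal K$, and $x\preceq s$ if $s-x\in\mathcal K$. The null space of $A$ is $\mathcal S$. The traces of elements and operators are denoted by $\operatorname{tr}$ and $\operatorname{Tr}$. A dot means differentiation with respect to $\mu$, and a prime with respect to $t=\log\mu$. Constants in $O(\cdot)$ are absolute.

## 2 Preliminaries

### 2.1 Euclidean Jordan algebras

We use the unit $e$, the inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and its norm $\|\cdot\|$. The largest absolute value of an eigenvalue of $x$ is $\|x\|_\infty$. As usual, $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$. The following facts are standard [6, 17].

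- If $x=\sum_i\lambda_ic_i$ is a spectral decomposition, the algebra is an orthogonal sum of Peirce spaces that depend only on the frame. On these spaces $L(x)$ and $P(x)$ act as $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$. In particular, $\|x\circ y\|\le\|x\|_\infty\|y\|$.
- For $u\in\mathcal K_+$ the map $P(u)$ preserves $\mathcal K$, and $(P(u)x)^{-1}=P(u)^{-1}x^{-1}$. A product of such maps that fixes $e$ is an orthogonal automorphism of the algebra.
- On $\mathcal K_+$ the determinant is monotone and inversion reverses the order. The derivatives of $\log\det x$ and $x^{-1}$ are $x^{-1}$ and $-P(x^{-1})$.
- Orthogonal elements of $\mathcal K$ have a common Jordan frame.

Bounding the largest eigenvalue of $P(x^{-1/2})u$ by its trace gives
$$u\preceq\langle u,x^{-1}\rangle\,x\qquad(u\in\mathcal K,\ x\in\mathcal K_+).\tag{1}$$
From $(e-2f)^2=e-4(f-f^2)$ we get, for every $f$,
$$\max\{\|e-2f\|_\infty,\ \|f\|_\infty,\ \|e-f\|_\infty\}\le\sqrt{1+4\|f-f^2\|}.\tag{2}$$

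### 2.2 The central path and its perturbed version

Throughout, we assume one of the two settings of [20].

**Feasible start.** Both problems are strictly feasible and $\mu^0>0$ is given. We fix an optimal pair $(x^*,s^*)$ and put $u_x=u_s=0$.

**Infeasible start.** There is an optimal pair with $\langle x^*,s^*\rangle=0$ and $x^*+s^*\preceq\zeta e$. We start at $x=s=\zeta e$, $y=0$, and put
$$\mu^0=\zeta^2,\qquad u_x=(\zeta e-x^*)/\mu^0,\qquad u_s=(\zeta e-s^*)/\mu^0.$$

In both cases $u_x,u_s\in\mathcal K$. We call $(x,s)\in\mathcal K_+\times\mathcal K_+$ *$\mu$-feasible* if
$$x\in x^*+\mu u_x+\mathcal S,\qquad s\in s^*+\mu u_s+\mathcal S^\perp .$$
This says that the residuals are $\mu/\mu^0$ times the initial residuals $r_b^0,r_c^0$. The affine spaces $u_x+\mathcal S$ and $u_s+\mathcal S^\perp$ are therefore known from the data.

With an infeasible start and $\nu=\mu/\mu^0\in(0,1]$, the pair
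$$\tilde x=(1-\nu)x^*+\nu\zeta e,\qquad \tilde s=(1-\nu)s^*+\nu\zeta e$$
is $\mu$-feasible, and
$$\tilde x\circ\tilde s=\nu\zeta\big((1-\nu)(x^*+s^*)+\nu\zeta e\big)\preceq\mu e.\tag{3}$$
So in both settings there is, for $0<\mu\le\mu^0$, a unique $\mu$-feasible pair with $x(\mu)\circ s(\mu)=\mu e$. It depends smoothly on $\mu$. For accuracy $\varepsilon$ we follow this path down to $\mu^f=\mu^0\exp(-W)$, where
$$W=\log\frac{\max\{r\mu^0,\|r_b^0\|,\|r_c^0\|\}}{\varepsilon}>0 .$$

**Lemma 2.1** *One has $\langle u_s,x(\mu)\rangle+\langle u_x,s(\mu)\rangle\le2r$ and $\mu\langle u_x,u_s\rangle\le r$.*

**Proof:** Only the infeasible case needs proof. The vectors $x(\mu)-\tilde x$ and $s(\mu)-\tilde s$ are orthogonal, and $\langle\tilde x,\tilde s\rangle\le r\mu$ by (3). Hence $\langle\tilde s,x(\mu)\rangle+\langle\tilde x,s(\mu)\rangle\le2r\mu$. Now use $0\preceq\mu u_x\preceq\tilde x$ and $0\preceq\mu u_s\preceq\tilde s$. $\square$

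### 2.3 Curvature

With $x=x(\mu)$, define
$$d=P(x^{-1/2})\,x',\qquad \kappa=\|d\circ(e-d)\| .$$
Differentiating $s=\mu x^{-1}$ gives $P(x^{1/2})\dot s=e-d$. Thus $d$ is the unique element with
$$d\in P(x^{-1/2})(\mu u_x+\mathcal S),\qquad e-d\in P(x^{1/2})(u_s+\mathcal S^\perp).\tag{4}$$
The curvature integral of [8, 18] is $\int\sqrt\kappa\,dt$.

By *rescaling* we mean applying a map $P(u)$ to all primal objects and its inverse to all dual objects. This changes $d$ by an automorphism of the algebra. It preserves $\kappa$, order relations and the inequalities of Lemma 2.1.

**Lemma 2.2**

(i) *Over a $t$-interval of length $\ell$, one has $|\int\langle d,e-d\rangle\,dt|\le3r$ and $\int\kappa\,dt\le r\ell/2+3r$.*

(ii) *$-2\kappa x\preceq\mu^2\ddot x\preceq2\kappa x$.*

(iii) *$\kappa$ is locally Lipschitz and $|\kappa'|\le\kappa\sqrt{1+4\kappa}$.*

**Proof:** Since $\dot x-u_x$ and $\dot s-u_s$ are orthogonal,
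$$\langle d,e-d\rangle=\mu\langle\dot x,\dot s\rangle=\big(\langle u_s,x\rangle+\langle u_x,s\rangle-\mu\langle u_x,u_s\rangle\big)'.$$
The function in parentheses lies in $[-r,2r]$ by Lemma 2.1. Also $\kappa\le\frac12(\|d\|^2+\|e-d\|^2)=r/2-\langle d,e-d\rangle$. This proves (i).

For the other parts, rescale so that $x=e$ at the point considered. Let $\Pi$ project orthogonally onto $\mathcal S$, and put $k=d-d^2$. Differentiating $x\circ s=\mu e$ twice gives $\mu^2\ddot x+\mu\ddot s=-2k$. Here $\ddot x\in\mathcal S$ and $\ddot s\in\mathcal S^\perp$, so $\mu^2\ddot x=-2\Pi k$. This proves (ii).

Next, $d'=-d^2+d+\mu^2\ddot x=(I-2\Pi)k$ has norm $\kappa$. Since $k'=(e-2d)\circ d'$, part (iii) follows from (2). $\square$

### 2.4 Straight-line complexity

**Definition 2.3** *Let $\Gamma\ge2$. A closed interval $I\subseteq[\mu^f,\mu^0]$ is $\Gamma$-straight if there is an affine map $z:I\to\mathcal K_+$ with*
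$$\Gamma^{-1}z(\mu)\preceq x(\mu)\preceq\Gamma z(\mu)\qquad(\mu\in I),$$
*or if the same holds with $s(\mu)$ in place of $x(\mu)$. The least number of such intervals that cover $[\mu^f,\mu^0]$ is denoted by $T_\Gamma$.*

The points $z(\mu)$ need not be feasible, and the pieces need not join. We relate $T_\Gamma$ to other IPMs in Section 5.2.

**Lemma 2.4** *An interval over which $\int\kappa\,dt\le1/8$ is 2-straight. Hence $T_2\le1+8\int\kappa\,dt$, with the integral taken over the whole path.*

**Proof:** Let $z$ be the chord of $x(\cdot)$ over the interval $[\alpha,\beta]$. Then
$$z(\mu)-x(\mu)=\int_\alpha^\beta\mathcal G(\mu,\xi)\,\ddot x(\xi)\,d\xi,\qquad \mathcal G(\mu,\xi)=\frac{(\min\{\mu,\xi\}-\alpha)(\beta-\max\{\mu,\xi\})}{\beta-\alpha}.$$
If $\xi\le\mu$, then $(\beta-\mu)z(\xi)\preceq(\beta-\xi)z(\mu)$. If $\xi\ge\mu$, then $(\mu-\alpha)z(\xi)\preceq(\xi-\alpha)z(\mu)$. In both cases $\mathcal G(\mu,\xi)z(\xi)\preceq\xi z(\mu)$.

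Let $m$ be the least number with $x\preceq mz$ on the interval. Lemma 2.2(ii) gives $\pm(x-z)\preceq\frac m4z$. Hence $m\le4/3$ and $x\succeq\frac23z$. $\square$

## 3 A full NT-step algorithm with dynamic updates

### 3.1 The search direction

Let $(x,s)$ be $\mu$-feasible, and let $w\in\mathcal K_+$ be its scaling point, so that $P(w)s=x$. Put
$$v=\frac{P(w^{-1/2})x}{\sqrt\mu}=\frac{P(w^{1/2})s}{\sqrt\mu},\qquad \delta=\delta(x,s;\mu)=\tfrac12\|v^{-1}-v\| .$$
The eigenvalues of $\mu v^2$ are those of $P(x^{1/2})s$, and rescaling does not change them [20, Lemmas 2.9 and 2.10].

Define $f$ by the linear conditions
$$f\in\sqrt\mu\,P(w^{-1/2})(u_x+\mathcal S),\qquad e-f\in\sqrt\mu\,P(w^{1/2})(u_s+\mathcal S^\perp),\tag{5}$$
and put $\hat\kappa=\|f\circ(e-f)\|$. At the $\mu$-center we have $f=d$ and $\hat\kappa=\kappa$.

Let $\Pi$ project orthogonally onto $P(w^{-1/2})\mathcal S$. For $0\le\theta<1$ and $\sigma=1-\theta$, put
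$$h=\sigma(v^{-1}-e)+(e-v),\qquad d_x=-\theta f+\Pi h,\qquad d_s=-\theta(e-f)+(I-\Pi)h.\tag{6}$$
Then $d_x+d_s=\sigma v^{-1}-v$. The *full NT-step with parameter $\theta$* leads to
$$x_+=\sqrt\mu\,P(w^{1/2})(v+d_x),\qquad s_+=\sqrt\mu\,P(w^{-1/2})(v+d_s).$$
This is the feasibility step of [20, system (52)]. For $\theta=0$ it is a centering step. Computing $f$ takes one extra solve with the same coefficient matrix.

### 3.2 The algorithm

> **Input:** a $\mu^0$-feasible pair with $\delta(x,s;\mu^0)\le\tau:=10^{-4}$, and the target $\mu^f$.
>
> Set $\mu:=\mu^0$. **While** $\mu>\mu^f$:
>
> 1. Compute $\eta:=\hat\kappa+\delta$.
> 2. Define $\theta\in(0,1]$ by $\dfrac{\theta^2}{1-\theta}=\dfrac1{50\max\{\eta,\sqrt\eta\}}$, with $\theta=1$ if $\eta=0$.
> 3. Set $\theta:=\min\{\theta,\,1-\mu^f/\mu\}$.
> 4. Take a full NT-step with parameter $\theta$, and set $\mu:=(1-\theta)\mu$.
> 5. Take two centering steps.

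*Figure 1: Full NT-step algorithm with dynamic updates.*

The square root in line 2 keeps the iterate very close to the path after a long step. Tightening the neighborhood in order to gain speed is an idea familiar from local analyses such as [9].

### 3.3 Analysis of one iteration

The first lemma is a variant of results in [7, 20].

**Lemma 3.1** *If $\rho:=\|d_x\circ d_s\|/\sigma\le1/4$, then $(x_+,s_+)$ is $\sigma\mu$-feasible and $\delta(x_+,s_+;\sigma\mu)\le0.6\rho$. A centering step with $\delta\le1/4$ gives proximity at most $1.2\delta^2$ and $\langle x_+,s_+\rangle=r\mu$.*

**Proof:** For $0\le\alpha\le1$,
$$(v+\alpha d_x)\circ(v+\alpha d_s)=(1-\alpha)v^2+\alpha(\sigma e+\alpha\,d_x\circ d_s)\in\mathcal K_+ .$$
If one factor were singular, a nonzero idempotent would annihilate it and would be orthogonal to the product. So both factors stay in $\mathcal K_+$.

For $a,a_1\in\mathcal K_+$, the elements $P(a^{1/2})a_1$ and $a\circ a_1$ have the same trace. The first has no larger norm, because $L(a)^2-P(a)$ is positive semidefinite. Apply this to $v+d_x$ and $v+d_s$. The new scaled vector then satisfies $\|v_+^2-e\|\le\rho$, so $\|v_+^{-1}-v_+\|\le\rho/\sqrt{1-\rho}\le1.2\rho$.

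For $\theta=0$ the vectors $d_x,d_s$ are orthogonal. This gives $\rho\le2\delta^2$ and the stated gap. $\square$

Write $\bar\eta=\min\{1,\eta\}$.

**Lemma 3.2** *Let $\delta\le\tau$. For every $\theta<1$ not exceeding the value in line 2, the full step gives a $\sigma\mu$-feasible pair with proximity at most $0.072\sqrt{\bar\eta}$. After line 5 the proximity is at most $\tau\bar\eta^2$.*

**Proof:** Put $\omega=\theta^2/\sigma=\sigma^{-1}+\sigma-2$ and $\beta=\sqrt{1+4\hat\kappa}$. Then $\omega\eta\le\sqrt{\bar\eta}/50$. Comparing eigenvalues gives $\|h\|\le2\delta$. So (2) and (6) yield
$$\|d_x\circ d_s\|\le\theta^2\hat\kappa+3\theta\beta\delta+2\delta^2 .$$
We have $1/\sigma\le2+\omega$ and $\theta\beta/\sigma\le(\theta^2\beta^2+1)/(2\sigma)\le1+\omega+2\omega\hat\kappa$. Using $\delta\le\sqrt{\tau\bar\eta}$, we obtain
$$\rho\le4\omega\eta+4\delta\le0.12\sqrt{\bar\eta}.$$
Three applications of Lemma 3.1 give the successive bounds $0.072\sqrt{\bar\eta}$, $0.0063\,\bar\eta$ and $5\cdot10^{-5}\bar\eta^2$. $\square$

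The algorithm is therefore well defined. At $\mu^f$ its gap and residuals are at most $\varepsilon$. Next we compare $\hat\kappa$ with $\kappa$, with constants that do not depend on $r$.

**Lemma 3.3** *If $\delta\le0.1$, then $\frac12x\preceq x(\mu)\preceq2x$. If $\delta\le\tau$, then $\kappa/6\le\eta\le2\kappa+8\delta$.*

**Proof:** Rescale so that $w=e$, and write $x(\mu)=\sqrt\mu\,u$. The vectors $u-v$ and $u^{-1}-v$ are orthogonal, which gives
$$\langle v,\,u+u^{-1}-2e\rangle=\|v-e\|^2\le4\delta^2 .$$
Since $\lambda+\lambda^{-1}-2\ge\log^2\lambda$ and $v\succeq(1-2\delta)e$, the element $y=\log u$ has $\|y\|\le3\delta$. This proves the first claim.

Now let $\delta\le\tau$ and $g=P(u^{-1/2})=\exp(-L(y))$. The exponential series shows that, for every $a$,
$$\|(g^{\pm1}-I)a\|\le\exp(3\delta)\,\|y\circ a\|\le3.01\,\delta\|a\|_\infty .$$
By (5), the elements $gf$ and $g^{-1}(e-f)$ lie in the two affine spaces in (4). Lemma A.1 and (2) give $\|d-f\|\le5\delta\beta$, where $\beta=\sqrt{1+4\hat\kappa}$. Hence
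$$|\kappa-\hat\kappa|\le\|(d-f)\circ(e-d-f)\|\le5\delta\beta(\beta+5\delta\beta)\le6\delta(1+4\hat\kappa).$$
Both remaining inequalities follow. $\square$

## 4 Curvature on a straight interval

This section concerns only the path. Distances and lengths refer to the variable $t=\log\mu$.

### 4.1 Normalization

Let $I=[\mu_1,\mu_2]$ be $\Gamma$-straight. Interchanging primal and dual replaces $d$ by $e-d$, so we may assume that $z$ approximates $x$.

On $I'=[2\mu_1,\mu_2/2]$, which may be empty, $z(\mu)$ lies between $z(\mu_1)+\mu z(\mu_2)/\mu_2$ and half of that element. Rescale so that $z(\mu_2)/\mu_2=e$, and write $a=z(\mu_1)=\sum_ia_ic_i$. With $G=2\Gamma$ we obtain
$$G^{-1}\hat z(\mu)\preceq x(\mu)\preceq G\hat z(\mu)\quad(\mu\in I'),\qquad \hat z(\mu)=\sum_i\max\{a_i,\mu\}\,c_i .\tag{7}$$

### 4.2 An energy estimate

**Lemma 4.1** *There is a function $E\ge0$ on $I'$ with $\kappa\le E+\sqrt E$ and $\int_{I'}E\,dt=O(r\log G)$.*

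**Proof:** Put $y=\mu^2a^{-1}$ and $p=P(x^{1/2})(x+y)^{-1}$. Then $0\preceq p\preceq e$. Define
$$E=2\langle p,d\rangle-\operatorname{tr}d+\xi-\langle d,e-d\rangle,\qquad \xi=\operatorname{tr}(e-p)=\langle(x+y)^{-1},y\rangle .$$
Lemma A.3 gives $E\ge0$ and $\kappa\le E+\sqrt E$.

We have $(\log\det x)'=\operatorname{tr}d$ and $(\log\det(x+y))'=\langle p,d\rangle+2\xi$. Therefore
$$E=\Phi'-3\xi-\langle d,e-d\rangle,\qquad \Phi=2\log\det(x+y)-\log\det x .$$
Write $m_i=\mu/a_i$. The eigenvalues of $\hat z$ and $y$ are $a_i\max\{1,m_i\}$ and $a_im_i^2$. By (7),
$$\Phi=\sum_i\log a_i+3\sum_{m_i>1}\log m_i+O(r\log G),\qquad \xi\ge\sum_{m_i>1}\frac{m_i}{G+m_i}.$$
Together with Lemma 2.2(i), this gives
$$\int_{I'}E\,dt\le O(r\log G)+3r\int_1^\infty\frac{G}{G+m}\,\frac{dm}m+3r=O(r\log G).\qquad\square$$

The bound does not depend on the length of $I$.

### 4.3 The exceptional points

Let $\Pi_t$ project orthogonally onto $\mathcal S_t=P(\hat z(\mu)^{-1/2})\mathcal S$, and put
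$$q=\sum_{a_i<\mu}c_i,\qquad H=L(q).$$
The points $\log a_i$ divide $I'$ into at most $r+1$ *phases*. Within a phase, $H$ is constant, its eigenvalues belong to $\{0,\frac12,1\}$, and $\mathcal S_{t+h}=\exp(-hH)\mathcal S_t$.

**Lemma 4.2** *There is a set $\mathcal T$ of $O(n)$ points, containing the endpoints of $I$ and of all phases, with the following property. If $t\in I'$ has distance $\Delta\ge2$ from $\mathcal T$, then*
$$\|(I-\Pi_t)H\Pi_t\|\le\exp(-\Delta/4).$$

**Proof:** Fix $t$ inside a phase, and let the columns of $U$ be an orthonormal basis of $\mathcal S_t$. The Cauchy–Binet formula, applied in an eigenbasis of $H$, gives
$$F(h):=\det\big(U^T\exp(-2hH)U\big)=\sum_{j\in\mathbb Z}\pi_j\exp(-jh),\qquad \pi_j\ge0,\quad\sum_j\pi_j=1 .$$
Put $M(t)=2\operatorname{Tr}(H\Pi_t)$. As long as $t+h$ stays in the phase, differentiation yields
$$-\frac{d}{dh}\log F(h)=M(t+h),\qquad \operatorname{Var}(\pi)=\frac{d^2\log F}{dh^2}(0)=4\|(I-\Pi_t)H\Pi_t\|_{HS}^2,\tag{8}$$
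where $HS$ denotes the Hilbert–Schmidt norm.

So $M$ is nonnegative, and it is nonincreasing on each phase. When $c_i$ is added to $q$, it increases by at most $2\operatorname{Tr}L(c_i)$. Its initial value and all its jumps add up to at most $2\operatorname{Tr}L(e)=2n$. Its total decrease is therefore at most $2n$.

For each phase, and each value in $\frac12+\mathbb Z$ that $M$ takes there, put one point with this value into $\mathcal T$. This gives at most $2n+r+1$ points. Add the required endpoints.

If $t$ has distance $\Delta$ from $\mathcal T$, there is an integer $k$ with $|M-k|\le\frac12$ on $(t-\Delta,t+\Delta)$. Integrating the first equation in (8) in both directions gives
$$\sum_j\pi_j\exp(|j-k|\Delta)\le2\exp(\Delta/2).$$
For integers $i\ge0$ and $\Delta\ge2$ we have $i^2\le\exp((i-1)\Delta)$. Hence
$$\operatorname{Var}(\pi)\le\sum_j\pi_j(j-k)^2\le2\exp(-\Delta/2).$$
The second equation in (8) completes the proof. $\square$

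### 4.4 Decay of the curvature

**Lemma 4.3** *There is a number $D=O(\log(r\Gamma))$, with $D\ge256$, such that $4\kappa\le\exp(-\Delta/16)$ at every point of $I$ whose distance $\Delta$ from $\mathcal T$ is at least $D$.*

**Proof:** Fix such a point $\mu$ and put $\sigma=\exp(-\Delta)$. The interval $[\sigma\mu,\mu/\sigma]$ lies in one phase. Rescale by $P(\hat z(\mu)^{-1/2})$. Then $\mathcal S$ is replaced by $\mathcal S_t$, and
$$\hat z(\mu)=e,\qquad \hat z(\sigma^{\pm1}\mu)=e-q+\sigma^{\pm1}q .$$
Call a quantity *moderate* if its norm is at most $(rG)^{O(1)}$, and *small* if its norm is at most $(rG)^{O(1)}\sigma^{1/4}$. Put
$$x=x(\mu),\quad x^+=x(\sigma\mu),\quad s^+=s(\sigma\mu)/\mu,\quad \alpha=\mu u_x,\quad \beta=u_s .$$

*Step 1: order bounds.* By (7), $x$ and $x^{-1}$ are at most $Ge$, and
$$x^+\preceq G(e-q+\sigma q),\qquad s^+\preceq G(\sigma(e-q)+q).$$
Lemma 2.1 and (1), used at $\mu/\sigma$, give
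$$\alpha\preceq2rG(\sigma(e-q)+q),\qquad \beta\preceq2rG(e-q+\sigma q).$$
All these elements are moderate. By Lemma A.2, the vectors
$$Hx^+,\quad (I-H)s^+,\quad (I-H)\alpha,\quad H\beta\tag{9}$$
are small.

*Step 2: an approximate tangent.* We have
$$x-x^+-(1-\sigma)\alpha\in\mathcal S_t,\qquad x^{-1}-s^+-(1-\sigma)\beta\in\mathcal S_t^\perp .$$
Apply $H$ to the first vector and $I-H$ to the second. Since $H$ is self-adjoint, Lemma 4.2 and (9) show that
$$\operatorname{dist}(Hx-\alpha,\ \mathcal S_t)\quad\text{and}\quad\operatorname{dist}\big((I-H)x^{-1}-\beta,\ \mathcal S_t^\perp\big)\quad\text{are small.}\tag{10}$$

Consider the operator
$$\Theta=P(x^{-1/2})L(x)=P(x^{1/2})L(x^{-1}).$$
On the Peirce spaces of $x$, both products act as $(\lambda_i+\lambda_j)/(2\sqrt{\lambda_i\lambda_j})$. So $\Theta$ is self-adjoint, $\Theta e=e$, and all its eigenvalues are at least 1. For $\tilde d=\Theta q$ we get
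$$\tilde d=P(x^{-1/2})Hx,\qquad e-\tilde d=P(x^{1/2})(I-H)x^{-1}.$$
By (4), (10) and Lemma A.1, $d-\tilde d$ is small.

*Step 3: the tangent is nearly idempotent.* Write
$$\langle\tilde d,e-\tilde d\rangle=\langle Hx-\alpha,\,(I-H)x^{-1}-\beta\rangle+\langle x,H\beta\rangle+\langle(I-H)\alpha,x^{-1}\rangle-\langle\alpha,\beta\rangle .$$
Here $\langle\alpha,\beta\rangle=\langle(I-H)\alpha,\beta\rangle+\langle\alpha,H\beta\rangle$. So every term on the right is small, by (9) and (10).

On the other hand, $\operatorname{tr}\tilde d=\operatorname{tr}q=\|q\|^2$, and hence
$$-\langle\tilde d,e-\tilde d\rangle=\langle q,(\Theta^2-I)q\rangle\ge\langle q,(\Theta-I)^2q\rangle=\|\tilde d-q\|^2 .$$
It follows that $\|d-q\|\le(rG)^{O(1)}\exp(-\Delta/8)$. Finally, $d-d^2=(e-2q)\circ(d-q)-(d-q)^2$, so $\kappa\le\|d-q\|+\|d-q\|^2$. This implies the lemma. $\square$

### 4.5 Total curvature

**Theorem 4.4** *In either setting of Section 2.2, and for every $\Gamma\ge2$, there is a set $\mathcal T$ of $O(nT_\Gamma)$ points such that the conclusion of Lemma 4.3 holds on the whole path. The set contains both ends of the path. Moreover,*
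$$\int_{\mu^f}^{\mu^0}\big(\kappa+\sqrt\kappa\big)\frac{d\mu}{\mu}=O\big(nT_\Gamma\log(r\Gamma)\big),\qquad T_2=O\big(nT_\Gamma\log(r\Gamma)\big).$$

**Proof:** Take the union of the sets of Lemma 4.2 over an optimal cover. It remains to bound the integral over one interval $I$ of the cover.

By Lemma 4.3, the points at distance at least $D$ from its exceptional set contribute $O(n)$. The other points have measure $O(nD)$. On them we use $\sqrt\kappa\le1+\kappa$, together with $\kappa\le2E+1$ on $I'$ and Lemma 2.2(i) on $I\setminus I'$. By Lemma 4.1 they contribute $O(nD+r\log G)=O(nD)$.

The bound on $T_2$ follows from Lemma 2.4. $\square$

## 5 Iteration bound

### 5.1 The main result

**Theorem 5.1** *In either setting of Section 2.2, the algorithm in Figure 1 finds an $\varepsilon$-solution. For every $\Gamma\ge2$, its number $K$ of iterations satisfies*
$$T_2\le K=O\big(nT_\Gamma\,[\log(r\Gamma)+\log(2+W)]\big).$$
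*With a feasible start, also $K\le\lceil8\sqrt r\,W\rceil$.*

**Proof:** The point $x_+$ is affine in $\theta$. By Lemmas 3.2 and 3.3, each iteration therefore traverses a 2-straight interval. So $T_2\le K$.

We set the last iteration aside. Let iteration $k$ start at $t_k$, and let $\ell_k=t_k-t_{k+1}$. Line 2 says that
$$4\sinh^2(\ell_k/2)=\frac1{50\max\{\eta_k,\sqrt{\eta_k}\}}.$$
With $\lambda_k=\log(1/\bar\eta_k)$, this implies
$$\frac1{8\sqrt{\eta_k}}\le\ell_k\le\frac1{\sqrt{50\eta_k}}\quad(\eta_k\ge1),\qquad \ell_k\ge\max\Big\{\frac18,\ \frac{\lambda_k}2-4\Big\}\quad(\eta_k<1).\tag{11}$$
With a feasible start, $f$ and $e-f$ are orthogonal, so $\eta_k\le r/2+\tau\le r$. This proves the last assertion.

For the main bound, take $\mathcal T$ and $D$ from Theorem 4.4, and put $\Delta_k=\operatorname{dist}(t_k,\mathcal T)$. We distinguish three kinds of iterations.

*(a) Iterations with $\eta_k\ge1$.* By Lemma 3.3, $\chi=\kappa^{-1/2}$ is at most $1.43/\sqrt{\eta_k}$ at $t_k$. By Lemma 2.2(iii), $|\chi'|\le\sqrt2$ as long as $\chi\le2$. So (11) gives $\chi\le1.63/\sqrt{\eta_k}$ throughout the step. The integral of $\kappa$ over the step is then at least $\ell_k\eta_k/4\ge1/32$. By Theorem 4.4 there are $O(nT_\Gamma\log(r\Gamma))$ such iterations.

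*(b) Iterations with $\eta_k<1$ and $\Delta_k<D$.* Each has length at least $1/8$. So there are at most $(16D+1)|\mathcal T|$ of them.

*(c) Iterations with $\Delta_k\ge D$.* Lemmas 3.2 and 3.3 give
$$\eta_k\le2\kappa(t_k)+8\tau\bar\eta_{k-1}^2\le\max\{4\kappa(t_k),\,16\tau\bar\eta_{k-1}^2\}.$$
Consequently,
$$\lambda_k\ge\min\{\Delta_k/16,\ 2\lambda_{k-1}+1\}.\tag{12}$$
Consider a gap between consecutive points of $\mathcal T$. The iterations of this kind that start in it are consecutive. Call one of them *long* if $\lambda_k\ge\Delta_k/16$.

A long iteration has $\ell_k\ge\Delta_k/64$, by (11) and $D\ge256$. It either multiplies the distance from the upper end of the gap by at least $65/64$, or multiplies the distance to the lower end by at most $63/64$, or leaves the gap. So there are $O(\log(2+W))$ long iterations in the gap.

For the others, (12) gives $\Delta_k/16>\lambda_k\ge2\lambda_{k-1}+1$. At most $\log_2(1+W)$ of them occur before any long one.

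Now suppose that a long iteration $k$ is followed by $j\ge1$ iterations that are not long. Then $\Delta_{k+j}>2^j\Delta_k$. So $t_k$ lies in the upper half of the gap, and the distance from the upper end has grown by a factor of more than $2^j$. That distance increases monotonically within $[1,W]$. All these runs together therefore contain at most $\log_2W$ iterations.

Each gap thus contributes $O(\log(2+W))$ iterations. Adding (a), (b) and (c) proves the theorem. $\square$

The algorithm does not use $\Gamma$, so the bound holds for the best choice of $\Gamma$.

### 5.2 Comparison with other methods

For $0<\gamma\le1$, let $\mathcal N(\gamma)$ consist of the triples $(x,s,\mu)$ for which $(x,s)$ is $\mu$-feasible and
$$P(x^{1/2})s\succeq\gamma\mu e,\qquad \langle x,s\rangle\le r\mu/\gamma .$$
With a feasible start and $\mu=\langle x,s\rangle/r$, this is the usual wide neighborhood.

**Corollary 5.2** *In either setting, suppose that a polygon with $T$ segments in $\mathcal N(\gamma)$ leads from $\mu^0$ to $\mu^f$. Then*
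$$K=O\big(nT\,[\log(2r/\gamma)+\log(2+W)]\big).$$

**Proof:** For $(x,s,\mu)\in\mathcal N(\gamma)$, orthogonality gives
$$\langle x,s(\mu)\rangle+\langle x(\mu),s\rangle=\langle x,s\rangle+r\mu\le2r\mu/\gamma .$$
By (1), $x\preceq(2r/\gamma)x(\mu)$ and $s\preceq(2r/\gamma)s(\mu)$. Hence
$$x\succeq\gamma\mu s^{-1}\succeq\frac{\gamma^2}{2r}\,x(\mu).$$
On a segment where $\mu$ is not constant, $x$ is affine in $\mu$. So $T_\Gamma\le T$ for $\Gamma=2r/\gamma^2$. $\square$

**Corollary 5.3** *Suppose that an optimal pair with zero gap satisfies $\gamma\zeta e\preceq x^*+s^*\preceq\zeta e$. Started at $\zeta e$, the algorithm finds an $\varepsilon$-solution in*
$$O\big(n\,[\log(2r/\gamma)+\log(2+W)]\big)$$
*full NT-steps.*

**Proof:** The elements $\tilde x,\tilde s$ have a common frame. By (3), the single segment $(\tilde x,\tilde s,\mu)$ lies in $\mathcal N(\gamma)$. $\square$

This bound requires neither strict feasibility nor uniqueness of the solution. It contains no condition number of $A$.

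The next statement does not refer to any barrier. It is modelled on the treatment of general barriers for LO in [2, 3]. Let $\operatorname{gap}(x)$ be $\langle c,x\rangle$ minus the optimal value. Call a feasible point $x$ *$\gamma$-deep* if $x\succeq\gamma\bar x$ for every feasible $\bar x$ with $\operatorname{gap}(\bar x)\le\operatorname{gap}(x)$.

**Corollary 5.4** *With a feasible start, the bound of Corollary 5.2 also holds if a polygon with $T$ segments, consisting of $\gamma$-deep primal points, leads from gap $r\mu^0$ to gap $r\mu^f$.*

**Proof:** For a point $z$ of the polygon put $\mu=\operatorname{gap}(z)/r$. This is affine on each segment. Since $\operatorname{gap}(x(\mu))\le r\mu$, we have $z\succeq\gamma x(\mu)$. Also $\langle z,s(\mu)\rangle\le2r\mu$, so $z\preceq2r\,x(\mu)$ by (1). Take $\Gamma=2r/\gamma$. $\square$

To apply this, let $\hat x$ lie on the central path of any $\vartheta$-self-concordant barrier for the primal feasible set. Every feasible $\bar x$ with no larger gap has local distance at most $\vartheta+2\sqrt\vartheta\le3\vartheta$ from $\hat x$ [14, Theorem 4.2.5]. The unit Dikin ellipsoid is feasible, so $\bar x\preceq(1+3\vartheta)\hat x$.

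A point $x$ at local distance at most $1/2$ from $\hat x$ has $x\succeq\hat x/2$ and $\operatorname{gap}(x)\le\frac32\operatorname{gap}(\hat x)$. Applying the previous inequality to $\frac23\bar x+\frac13x^*$ shows that $x$ is $1/(3+9\vartheta)$-deep. The barrier parameter thus enters only through $\log\vartheta$.

### 5.3 Sharpness

Let $\Gamma\ge2^{13}$ and $a=1/\Gamma$. For weights $w_j>0$, consider with a feasible start the problem
$$\min\Big\{\sum_{j=1}^kw_j\phi_j:\ (\xi_j,1-\xi_j)\ge0,\ \ X_j=\begin{pmatrix}1&\xi_j-a\\ \xi_j-a&\phi_j\end{pmatrix}\succeq0,\ \ 1\le j\le k\Big\}.\tag{13}$$
Its blocks are second-order cones of dimensions 2 and 3. So $N=2k$ and $n=5k$.

**Theorem 5.5** *Problem (13) has $T_\Gamma=1$, and one segment in $\mathcal N(1/(2\Gamma))$ leads from $\mu^0$ to $\mu^f$.*

(i) *For suitable weights and endpoints, $K\ge T_2\ge n\log\Gamma/85$.*

(ii) *Let $\Gamma=2^{13}$. For each $k$ and all sufficiently large $W$, there are weights for which $K=\Omega(n\log W)$.*

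**Proof:** We drop the index $j$ and put $m=\mu/w$. The center satisfies
$$\phi=(\xi-a)^2+m,\qquad \frac{2(\xi-a)}m=\frac1\xi-\frac1{1-\xi}.\tag{14}$$
Hence $a<\xi<\frac12$ and $(\xi-a)^2\le m/2$. Relative to $\operatorname{diag}(1,m)$, the matrix $X$ has determinant 1 and trace at most $5/2$. So its relative eigenvalues lie in $[\frac12,2]$.

Let $z(\mu)$ have the blocks $(1,1)$ and $\operatorname{diag}(1,m)$. Then $\Gamma^{-1}z\preceq x\preceq2z$, which gives $T_\Gamma=1$.

Both $z$ and $\mu z^{-1}$ are affine in $\mu$. The inequalities $x\succeq\Gamma^{-1}z$ and $s\succeq\frac12\mu z^{-1}$ hold at the $\mu^0$-center. They also hold at $\mu=0$ for the optimal pair $\xi=a$, $\phi=0$, $s=c$. So they hold on the connecting segment, which therefore lies in $\mathcal N(1/(2\Gamma))$ for $\mu>0$.

(i) For $a^2\le m\le1$, equation (14) gives $\sqrt m/4\le\xi\le2\sqrt m$. For the lower bound, note that $\xi\le1/4$ implies $2\xi^2\ge2m/3$. So on this range, each of $\xi$ and its dual coordinate $\mu/\xi$ lies between a constant multiple of $\sqrt m$ and eight times that multiple.

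A positive affine function $\psi$ on $[m/\rho,m\rho]$ satisfies $\psi(m)\le\psi(m/\rho)+\psi(m\rho)/\rho$. If it approximates one of these coordinates within a factor 2, then $\sqrt\rho\le64$. A 2-straight subinterval of the range thus has length at most $24\log2$. This is less than the length $2\log\Gamma$ of the range.

Take $w_j=a^{2j-2}$, $\mu^0=1$ and $\mu^f=a^{2k}$. The $k$ ranges then tile the path. A 2-straight interval cannot contain a whole range, so it has length at most $48\log2<34$. Hence $T_2\ge2k\log\Gamma/34$.

(ii) Take $\mu^0=1$, $V=W/(k+1)$ and $w_j=\exp(-jV)$. Let $\kappa_1(m)$ be the curvature of one pair of blocks. By (i) and Lemma 2.4 it is not identically zero. By Lemma 2.2(iii), $|(\log\kappa_1)'|\le3/2$ wherever $\kappa_1\le1/4$. Therefore
$$\kappa_1(m)\ge C_0\exp\big(-\tfrac32|\log m|\big)$$
for an absolute constant $C_0>0$.

We have $\eta\ge\kappa/6\ge\kappa_1(\mu/w_j)/6$. So an iteration that starts at $\Delta=\log(\mu/w_j)\ge0$ has length at most $\frac34\Delta+C_1$, with an absolute $C_1\ge1$. While $\Delta\ge8C_1$, an iteration leaves at least $\Delta/8$.

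For each $j$, at least $\log_8(V/(8C_1))-1$ iterations therefore start with $8C_1\le\Delta<V$. These sets of iterations are disjoint. For large $W$ their total size is $\Omega(n\log W)$. $\square$

For $\Gamma\ge\max\{r,2^{13}\}$, the worst-case ratio $T_2/T_\Gamma$ is thus of exact order $n\log\Gamma$. The lower bound in (i) applies to every method whose segments stay within a factor 2 of the path. The lower bound in (ii) concerns the algorithm in Figure 1.

## 6 Concluding remarks

We have answered the question in [20] about dynamic updates in an instance-wise sense. Up to a factor nearly linear in the dimension and doubly logarithmic in the accuracy, full NT-steps need no more iterations than any method that follows the same path by line segments in a wide neighborhood. This holds for LO, SOCO and SDO alike, and it needs neither a line search nor layered least squares steps.

The result has limits. It does not improve the worst-case bound $O(\sqrt r\,W)$, and it is most informative when high accuracy is required. The overhead involves the dimension $n$, which may be much larger than the rank. The comparison does not cover methods that move along curved arcs or leave the neighborhood of the path.

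Two questions remain. One is whether a different predictor can replace $n$ by a function of $r$ alone. The other is whether a single method can compete in the same way with all piecewise geodesic trajectories, which would matter for problems without a strictly complementary solution.

## A Technical lemmas

**Lemma A.1** *Let $\mathcal A$ and $\mathcal B$ be translates of a subspace and of its orthogonal complement. If $d\in\mathcal A$ and $e-d\in\mathcal B$, then for every $f$,*
$$\|d-f\|^2=\operatorname{dist}(f,\mathcal A)^2+\operatorname{dist}(e-f,\mathcal B)^2 .$$

**Proof:** The two distances are the norms of the two orthogonal components of $d-f$. $\square$

**Lemma A.2** *Let $q^2=q$, $0\le\sigma\le1$ and $0\preceq y\preceq B(e-q+\sigma q)$. Then $\|q\circ y\|\le B\sqrt{r\sigma}$.*

**Proof:** The eigenvalues of $L(q)$ lie in $[0,1]$, and $y^2\preceq By$. Hence
$$\|q\circ y\|^2\le\langle y,q\circ y\rangle=\langle q,y^2\rangle\le B\langle q,y\rangle\le B^2r\sigma .\qquad\square$$

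**Lemma A.3** *Let $0\preceq p\preceq e$, let $d$ be arbitrary, and put*
$$E=2\langle p,d\rangle-\operatorname{tr}d+\operatorname{tr}(e-p)-\langle d,e-d\rangle .$$
*Then $E\ge0$ and $\|d-d^2\|\le E+\sqrt E$.*

**Proof:** With $h=e-d-p$, expansion gives
$$E=\|h\|^2+\operatorname{tr}(p-p^2),\qquad d-d^2=(p-p^2)+(e-2p)\circ h-h^2 .$$
Now use $p-p^2\in\mathcal K$ and $\|e-2p\|_\infty\le1$. $\square$
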